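# Frontier Search Without Predecessors

Claude

*Autonomous unpublished manuscript*

## Abstract

Frontier search and breadth-first heuristic search save memory by deleting closed states. In a directed state space, doing so safely has required predecessor information or short backward transitions. This paper studies search with a successor function alone, for non-negative integer costs and any admissible heuristic.

Let $C^*$ be the optimal solution cost and $N$ the number of states with $f\le C^*$. Let $F$ be the largest number of states that are simultaneously open, or closed but due to be generated again, in a Dijkstra search with $f$-bound at most $C^*$. For every $\delta\in(0,1]$, we give a deterministic optimal algorithm with $O((F\log N)^{1+\delta})$ words of memory and $N^{O(1/\delta)}\log C^*$ expansions. Given a bound $W\ge F$, memory $(W\log N)^{O(1/\varepsilon^2)}$ suffices for $O(N^{1+\varepsilon}\log C^*)$ expansions.

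Conversely, for fixed $\delta$, every randomized black-box algorithm with $n^{1-\delta}$ bits of memory needs $n^{\Omega(\log n)}$ calls on some state space with at most $n$ states of $O(\log^2 n)$ bits each. This holds even when the open list never contains more than one state.

## 1 Introduction and Motivation

Memory usually limits a graph search before time does. Frontier search [Korf et al., 2005] and breadth-first heuristic search [Zhou and Hansen, 2006] therefore delete a closed state once it cannot be generated again. In an undirected state space this moment is easy to recognize. In a directed one, a state found much later may have a transition to any closed state. If the search has forgotten that state, it re-enters the explored region, where it can meet further forgotten states and multiply its work.

Sturtevant and Helmert [2019] use a Dijkstra variant of breadth-first heuristic search inside exponential-binary graph search (EBGS); see also Helmert et al. [2019]. They obtain a near-linear number of expansions with general costs, inconsistent heuristics and only a successor function. Their bound relies on full duplicate detection. It leaves open whether the memory savings for which breadth-first heuristic search was invented are available in this setting.

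This paper shows that they are, at a polynomial price in time. Our benchmark is an implementation that knows the future and deletes each closed state after generating it for the last time. We write $F$ for its memory use. The new algorithm, *replay frontier search* (RFS), knows nothing about the future and still searches in polynomial time with about $F^{1+\delta}$ memory. If it is given a bound on $F$ and a larger polynomial amount of memory, its expansion count is almost linear.

RFS allows re-expansions to happen. It occasionally tests a few open states against the past, which it recomputes from checkpoints. When a test finds a duplicate, a binary search over time locates a state through which the search re-entered the past. RFS stores that state and repeats a part of the search. The main step of the analysis shows that few such states need to be stored, and that undetected duplicates account for at most half of the steps that are kept.

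We also prove a worst-case lower bound for black-box search. The exponent $1+\delta$ cannot be lowered to $1-\delta$, and $F$ cannot be replaced by the size of the open list.

The next section defines the model and states both results. We then describe and analyze RFS, and finally construct the hard state spaces.

## 2 State-Space Search

A state space has finitely many states, an initial state $s_0$, a set of goal states, and directed transitions $\langle u,a,v\rangle$ with costs $c(a)\in\mathbb N_0$. We assume that a solution exists and write $C^*$ for the optimal cost. The heuristic $h$ takes values in $\mathbb N_0\cup\{\infty\}$. It is admissible but need not be consistent.

Let $g^*(s)$ be the distance from $s_0$ to $s$, and let
$$N=|\{s: g^*(s)+h(s)\le C^*\}|.$$
Logarithms are binary. To keep them positive we assume $N,C^*\ge2$.

**BBHS Algorithms.** We use the black-box heuristic search (BBHS) interface of Sturtevant and Helmert [2019], which consists of *init*, *is_goal*, *succ*, *cost* and $h$. States are bit strings and can be compared. Neither the predecessors of a state nor their number is available.

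**Cost Measures.** An expansion is a call to *succ*. A *word* of memory holds a state, a cost or a counter. We do not charge for the successor list currently being read. A solution may be longer than the memory, so it is written to a write-only output, last transition first.

**The Reference Search.** For a bound $\varphi\ge h(s_0)$, the *reference search* is the bounded Dijkstra search used in EBGS. Its open list starts with the entry $(s_0,0)$. A *step* removes the entry $(u,g)$ with the smallest value $g$, breaking ties by the encoding of $u$, and closes $u$. If $u$ is a goal, the search ends.

Otherwise, the step *generates* $v$ for each transition $\langle u,a,v\rangle$ with $g+c(a)+h(v)\le\varphi$. If $v$ is open, its value is lowered to $g+c(a)$ when that is smaller. If $v$ is neither open nor closed, it is inserted with that value. The search finds an optimal solution if $\varphi\ge C^*$ and empties its open list if $\varphi<C^*$.

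**The Live Set.** Let $O_t$ and $E_t$ be the open and closed lists after $t$ steps. Let $R_t\subseteq E_t$ contain the closed states that some later step generates. We call $O_t\cup R_t$ the *live set* and define
$$F(\varphi)=\max_t\,(|O_t|+|R_t|),\qquad F=\max_{h(s_0)\le\varphi\le C^*}F(\varphi).$$
For $\varphi\le C^*$, both $F(\varphi)$ and the number of steps are at most $N$.

In an undirected unit-cost space, the live set lies within three consecutive breadth-first layers. It can also be small when transitions lead far back. Take a path of $N=2^k$ states, and add a transition from the last to the first state of every dyadic interval of length at least two. Then $F=O(\log N)$, although one backward transition spans the whole path and half of the states are targets of backward transitions.

**Bounds for Frontier Search.** On directed graphs, Korf et al. [2005] generate the predecessors of expanded states and store them as dummy nodes. Zhou and Hansen [2006] store as many earlier layers as a backward transition can span. In model checking, the generalized sweep-line method stores targets of backward transitions permanently [Kristensen and Mailund, 2002], and Mateescu and Wijs [2009] store sampled layers. When each state has one successor, cycle detection needs only constant memory [Brent, 1980].

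We know of no earlier BBHS algorithm with polynomially many expansions and memory polynomial in $F$ and $\log N$. Our first contribution provides one.

> **Theorem 1.** Let $\delta,\varepsilon\in(0,1]$. There are deterministic BBHS algorithms that find an optimal solution in every solvable state space with non-negative integer costs and an admissible heuristic, within the following bounds.
>
> **(a)** $O((F\log N)^{1+\delta})$ words and $N^{O(1/\delta)}\log C^*$ expansions, without knowledge of $F$, $N$ or $C^*$.
>
> **(b)** $(2W\log N)^{O(1/\varepsilon^2)}$ words and $O(N^{1+\varepsilon}\log C^*)$ expansions, given an integer $W\ge F$.

**Bounds for General Directed Graphs.** Savitch's [1970] algorithm decides reachability among $n$ states in time $n^{O(\log n)}$ while storing $O(\log n)$ states, and it can be implemented with forward moves alone [Cook and Rackoff, 1980]. For explicit graphs, polynomial time is achievable in space $n/2^{\Theta(\sqrt{\log n})}$ [Barnes et al., 1998]. Edmonds et al. [1999] prove that node-named jumping automata with space $O(n^{1-\delta})$ need time $n^{\Omega(\log n)}$.

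That theorem does not restrict the width of the breadth-first layers, so it does not rule out a search whose memory depends only on its open list. Our second contribution rules this out.

> **Theorem 2.** There are constants $\gamma,\rho_0>0$ with the following property. Let $n\ge2$ and $\rho=n/(M+\log^2n)\ge\rho_0$. Consider a randomized BBHS algorithm that retains at most $M$ bits between calls. There is a solvable unit-cost state space with $h=0$, at most $n$ states of $O(\log^2 n)$ bits each, and one state per breadth-first layer, on which the algorithm reaches a goal within $n\rho^{\gamma\log\rho}$ calls with probability at most $1/10$.
>
> The same bound holds with at most two successors per state and at most two states per layer.

For fixed $\delta$ and $M\le n^{1-\delta}\log^{O(1)}n$, the bound is $n^{\Omega(\log n)}$, which matches Savitch's algorithm up to the constant in the exponent. Since $F\le N\le n$, no BBHS algorithm achieves both polynomial time and $F^{1-\delta}\log^{O(1)}N$ words on all state spaces.

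## 3 Replay Frontier Search

RFS replaces the bounded search inside an exponential-binary search. It receives an $f$-bound $\varphi$, a step budget $B\ge1$ and a live-set budget $W\ge1$. We establish two properties:

1. Whenever RFS completes, its answer is that of the reference search.
2. RFS completes if the reference search takes at most $B$ steps and $F(\varphi)\le W$.

Storing the targets of backward transitions is an idea from the sweep-line method. Recomputing the past from nested checkpoints goes back to Bennett [1989] and Griewank [1992]. The work here lies in discovering which states to store and in bounding the duplicates that are never discovered.

RFS is built from *forgetful steps*. A forgetful step is a reference step on an open list $O$, except that a set $X$ of *pinned* states replaces the closed list. Thus a generated state is inserted exactly when it is in neither $O$ nor $X$. The step is *cut short* as soon as $|O|=W+1$.

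A *trace* is a sequence of forgetful steps starting from $O=\{(s_0,0)\}$. Each step has its own pin set, which contains all states in $O$ at the start of the step and otherwise only states that were in $O$ earlier. Only the last step may be cut short or remove a goal. A step is *fresh* if its state has not been removed before, and a *repeat* otherwise.

> **Lemma 1.** Consider a trace with $t$ fresh steps.
>
> 1. The removed values never decrease. Hence a repeat generates only states that every earlier expansion of the same state generated.
> 2. The fresh steps remove the same entries as the first $t$ reference steps.
> 3. Every state that has been in $O$ lies in $O_t\cup E_t$. If no step was cut short, $O$ consists of the entries of $O_t$ together with entries for some states of $E_t$.

*Proof.* A step removes a smallest value and creates no smaller one. A larger $g$ can only make the $f$-test harder to pass. This gives (1).

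We prove (2) and (3) by induction. Suppose the next removed entry belongs to $O_t$. It is the minimum of $O_t$, so the reference search removes it too. Generated states that are open in the reference search receive the same update in both searches. A generated state outside $O_t\cup E_t$ has never been in $O$. It is therefore unpinned, and both searches insert it. All other changes concern closed states.

Suppose instead that the step removes $(u,g)$ with $u\in E_t$. By (1), each state $v$ that it generates was generated by the reference expansion of $u$, with a value no larger. So either $v\in E_t$, or $v\in O_t$ and its entry is unchanged.

A step that is cut short performs only some of these updates, so it too introduces no other states. ∎

Property 1 follows for any algorithm that constructs a trace: if the trace removes a goal or empties $O$, so does the reference search.

### High-Level Description of the RFS Algorithm

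Fix an integer $r\ge2$, and let $J$ be the least integer with $r^J>2B$. RFS calls $\mathit{Run}(J,\{(s_0,0)\},\emptyset)$, shown in Algorithm 1. It completes if the result is **done**.

**Algorithm 1: Replay Frontier Search**

```
 1  function Run(j, O, X)
 2      X ← X ∪ states(O)
 3      if j = 0 then
 4          perform one forgetful step on O with pin set X
 5          if a goal was removed or O is empty then return done
 6          if |O| = W + 1 then return fail(states(O))
 7          return ok(O)
 8      repeat r times
 9          Z ← ∅
10          loop
11              result ← Run(j − 1, O, X ∪ Z)        // an attempt
12              if result = done then break
13              z ← FindPin(result)
14              if z = none then break
15              Z ← Z ∪ {z}
16              if |Z| = W + 1 then return fail(Z)
17          accept the last attempt
18          if result is done or fail then return result
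19          O ← the open list in result
20      return ok(O)
```

Arguments are passed by value, so a rejected attempt leaves $O$ unchanged. The *block* of a call at level 0 is its single step. The block of a higher call is the concatenation of the blocks of its accepted attempts. A call at level $j$ that returns **ok** has a block of exactly $r^j$ steps.

The *history* of a call is the concatenation of the blocks accepted so far by its ancestors, outermost first. *FindPin* returns only states expanded in accepted blocks. Hence every pin is legal, and the history of a call followed by its block is a trace.

The states in a result **fail**$(Y)$ are called *witnesses*. Each witness is in the open list at some time in the failing call's block. This is immediate for lines 6 and 16, and follows by induction for line 18.

### Computing the Next Pin

Consider an attempt with $m$ steps, and let $O(\tau)$ be its open list after $\tau$ steps. A state is *stale* for this attempt if it was expanded in an earlier accepted attempt of the same call. Time $\tau$ is *dirty* if $O(\tau)$ contains a stale state, and *clean* otherwise.

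To test a time, we replay the attempt to obtain $O(\tau)$, and then replay the accepted attempts to look for its states. A test takes at most $r$ replays.

*FindPin* first looks for a dirty time.

- If the result is **ok**, it sets $\Delta=\lceil m/(2WJ)\rceil$ and tests the times $\Delta,2\Delta,\dots$ below $m$, as well as $m$ itself. There are at most $2WJ$ of these *sample times*.
- If the result is **fail**$(Y)$, it checks whether some witness is stale. If so, it replays the attempt to find a time at which that witness is open.

If it finds no dirty time, it returns *none*.

Time 0 is always clean. More generally, after any number of accepted **ok** attempts, the open list contains no state expanded in them. At level 0 the expanded state is pinned and cannot be reinserted. At higher levels, induction excludes the states of the last attempt, and the test at time $m$ excludes those of the earlier attempts.

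Given a dirty time, *FindPin* can therefore use binary search, maintaining one clean and one dirty endpoint, to find $\tau$ such that $\tau-1$ is clean and $\tau$ is dirty. It returns a stale state $z\in O(\tau)$. Step $\tau$ inserted $z$, so $z$ was not pinned and is new to $Z$. The state expanded in that step was not stale, because time $\tau-1$ is clean.

We now show that a failure can always be blamed on the history.

> **Lemma 2.** Suppose $W\ge F(\varphi)$. If a call returns **fail**$(Y)$, some state of $Y$ was expanded in its history. In particular, the top call does not fail.

*Proof.* We use induction on the level.

In line 6, $O$ has $W+1$ states. At most $W$ are open in the reference search, so by Lemma 1 one of them is closed. It is not the state just removed, which is pinned. It was therefore expanded in the history.

In line 18, some witness was expanded in the history of the last attempt, by induction. No witness is stale, since *FindPin* returned *none*. This expansion must then lie in the history of the current call.

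In line 16, $Z$ contains $W+1$ distinct stale states, found in attempts that share one history. Let that history have $t$ fresh steps, so that $Z\subseteq E_t$. Since $|R_t|\le W$, some $z\in Z$ lies outside $R_t$. Let $u$ be the non-stale state whose expansion inserted $z$. By Lemma 1, the reference expansion of $u$ generates $z$. As $z\in E_t\setminus R_t$, this expansion is among the first $t$ reference steps. Because $u$ is not stale, $u$ was expanded in the history of the current call.

Let this shorter history have $t_0$ fresh steps. Then $z\in O_{t_0}\cup E_{t_0}$. Line 2 pins all of $O_{t_0}$ throughout the current call, whereas $z$ was inserted during it. Hence $z\in E_{t_0}$, as required. ∎

The tests examine very few times, so accepted blocks may still contain repeats. The next lemma bounds their number.

> **Lemma 3.** Suppose $W\ge F(\varphi)$ and the top call returns **ok**. Then at least half of the $r^J$ steps in its block are fresh.

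*Proof.* We consider the top block and the accepted blocks nested in it. All of them come from calls that returned **ok**.

Call an insertion *redundant* if its state was expanded earlier in the trace, and call it a *root* if it is redundant and made by a fresh step. Every repeat removes an entry created by a redundant insertion. If that insertion was made by another repeat, we continue backward. In this way every repeat descends from a root through a chain of entries, each inserted by the step that removed the previous one.

Consider a root that inserts $z$. Assign it to the largest block $I$ that contains it and in which $z$ has not yet been expanded. Such a block exists at level 0, and it is not the top block. Let $I^+$ be the parent of $I$. By maximality, $z$ was expanded in $I^+$ before $I$, so $z$ is stale for $I$.

*At most $W$ roots are assigned to $I$.* Suppose $t$ fresh steps precede $I$. The state of an assigned root lies in $E_t$ and is generated by a later fresh step, so it lies in $R_t$. Two roots assigned to $I$ insert different states, because a state is expanded between any two of its insertions. The claim follows from $|R_t|\le W$.

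*Within $I$, expanding a stale state inserts only stale states.* Suppose a stale state $u$ inserts $v$. By Lemma 1, the earlier expansion of $u$ in $I^+$ also generated $v$. At that time $v$ was inserted, already open, or pinned.

The state $v$ is not in the pin set passed to the call for $I^+$, since it would then be pinned in $I$. Every pin added within $I^+$ is a state that has already been open within $I^+$. In all three cases, therefore, $v$ was open in $I^+$ no later than the start of $I$. It is not open at the start of $I$, since line 2 would then pin it. So it was expanded in $I^+$ before $I$, and it is stale.

Now take a root assigned to $I$ and any chain descending from it. As long as the chain continues within $I$, one of its entries is open and stale. All sample times of $I$, including its last time, are clean. So the chain ends by the next sample time. The time just after the root is dirty and hence not a sample time, so the next sample time is at most $\Delta-1$ steps away.

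It follows that at most $\Delta-1\le |I|/(2WJ)$ repeats descend from this root. The roots assigned to $I$ account for at most $|I|/(2J)$ repeats. The blocks at each of the levels $0,\dots,J-1$ partition the trace, so there are at most $r^J/2$ repeats in total. ∎

Since $r^J/2>B$, Lemmas 1–3 give Property 2.

### Caching and Replaying Blocks

*Run* is deterministic, so a block can be recovered from the arguments of its call. To *play* a call at level 0, we perform its step. To play a higher call, we run it to obtain its accepted attempts and then play these in order.

Playing the attempts in reverse order lists the steps backward, which yields the solution. We start with the removed goal entry. Whenever the current entry is $(v,g')$ and we meet a step that removed $(u,g)$ with a transition $\langle u,a,v\rangle$ and $g+c(a)=g'$, we output this transition and make $(u,g)$ current. Every entry except the initial one received its value from an earlier step. The process thus ends at $(s_0,0)$, with a path of optimal cost.

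To make replays cheaper, fix a *cache depth* $d\ge0$. The *record* of a call is the tree of its accepted attempts, truncated after $d$ generations, with the call itself as root. Each node stores the sets $O$ and $Z$ with which it was called. These have at most $W$ states each. The pin set of a node is the union of these sets over the node and its ancestors, so it needs no separate storage.

An active call keeps the records of its accepted attempts and of its current attempt. It forms its own record from them when it returns. To *replay* an attempt, we play the leaves of its record in order.

### Computational Complexity

Define
$$\lambda=\lceil\log(2B+1)\rceil,\qquad K=4W\lambda,\qquad q=\max\{K,\ (rK^2)^{1/(d+1)}\}.$$
Then $J\le\lambda$ and $W+1\le K/4$. The following bounds hold for every $\varphi$, whether or not the budgets suffice.

> **Lemma 4.** Running or playing the top call takes $O(Kr^{d+1})$ words and at most $2q^d(rq)^J$ expansions.

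**Memory.** A record has $O(r^d)$ nodes of $O(W)$ words each. An active run or play holds $O(r)$ records and $O(W)$ further words. At any time, at most one run and one play are active at each level. The total is $O(JWr^{d+1})=O(Kr^{d+1})$.

**Expansions.** We show by induction that a run at level $j$ makes at most $q^d(rq)^j$ expansions. This is clear for $j=0$. If it holds up to level $i$, a play at level $i$ costs at most
$$\sum_{k=0}^{i}r^{i-k}q^d(rq)^k\le2q^d(rq)^i.$$

Consider a replay of an attempt at level $j-1$. If $j-1\ge d$, it consists of at most $r^d$ plays at level $j-1-d$. Otherwise it consists of at most $r^{j-1}$ single steps. In both cases it costs at most $2(rq)^{j-1}$.

A run at level $j$ makes at most $r(W+1)\le rK/4$ attempts. An attempt has at most $r^{J-1}\le2B$ steps, so *FindPin* makes at most $2WJ+\lambda\le K$ tests on it. The cost of the run is therefore at most
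$$\frac{rK}{4}\Bigl(q^d(rq)^{j-1}+K\cdot r\cdot2(rq)^{j-1}\Bigr)
=r(rq)^{j-1}\Bigl(\frac{Kq^d}{4}+\frac{rK^2}{2}\Bigr)
\le q^d(rq)^j.$$
The last inequality uses $K\le q$ and $rK^2\le q^{d+1}$. This proves Lemma 4. ∎

### Two Instances of RFS

We now prove Theorem 1. The outer loop is the exponential-binary search of Sturtevant and Helmert [2019] and Helmert et al. [2019].

A *round* keeps the budgets fixed. It tries the bounds $h(s_0)-1+2^i$ for $i=0,1,\dots$ until RFS does not complete. It then bisects between that bound and the last bound known to be below $C^*$, which initially is $h(s_0)-1$. Any solution found is optimal and ends the algorithm.

Otherwise, after $O(\log C^*)$ calls, the round finds a bound $\varphi$ at which RFS does not complete and for which $\varphi-1<C^*$. Thus $\varphi\le C^*$, and one of the budgets is too small. This argument does not require $F(\varphi)$ to be monotone.

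**Nearly Minimal Memory.** For part (a), take $d=0$ and $r=\lceil K^\delta\rceil$, and start with $B=W=1$. After an unsuccessful round we examine the result at $\varphi$.

- If it is **fail**, Lemma 2 gives $W<F$. We double $W$.
- If it is **ok**, we count the fresh steps, using two plays per step: one to obtain its state and one to look for an earlier occurrence. If at least half are fresh, then $B<N$ and we double $B$. Otherwise Lemma 3 gives $W<F$, and we double $W$.

Hence $W<2F$ and $B<2N$ throughout, and there are $O(\log N)$ rounds. By Lemma 4, the memory is $O(K^{1+\delta})=O((F\log N)^{1+\delta})$. Here $q=rK^2$, so a run or play costs at most
$$2(r^2K^2)^J\le2(r^J)^{2+2/\delta}.$$
Since $r^J\le2Br=N^{O(1)}$, the total number of expansions is $N^{O(1/\delta)}\log C^*$.

**Almost Linear Expansions.** For part (b), keep the given $W$ and let $m=\lceil2/\varepsilon\rceil$. If $B<K^{2m(m+1)}$, we run the reference search itself, stopping after $B$ steps or when its open list exceeds $W$. This takes $O(B+W)$ words and has Properties 1 and 2.

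Otherwise we run RFS with $r=K^m$ and $d=m+1$, which gives $q=K$. By Lemma 4 it uses $O(K^{(m+1)^2})$ words, and a run or play costs at most
$$2K^{m+1}(r^J)^{1+1/m}\le2K^{2m+2}(2B)^{1+1/m}\le8B^{1+2/m}.$$

We start with $B=1$. By Property 2, an unsuccessful round implies $B<N$, and we then double $B$. The costs of the rounds sum geometrically to $O(N^{1+\varepsilon}\log C^*)$. This completes the proof of Theorem 1. ∎

## 4 Hard State Spaces with One Open State

This section proves Theorem 2. We divide a computation into short windows and take a union bound over memory contents, as do Borodin and Cook [1982]. Multiplying the resulting slowdowns across levels follows the strategy of Edmonds et al. [1999]. Our construction places all levels on a single path.

Fix the random bits of the algorithm. Its $i$-th call is then a function of $i$ and its memory. Its next memory content is a function of $i$, the old content and the answer.

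We strengthen every call on a bit string to a *query*, which either reports that the string is not a state or returns both its goal status and its successor list. The algorithm *reaches* the goal when it queries it. An algorithm that outputs a solution can do so with one extra call.

### The Construction

For an integer $L\ge1$, set
$$\ell=\lceil\log^2n\rceil,\quad p=M+2\ell,\quad D=48\cdot2^L,\quad A=pD^3,$$
$$Q=pD/16=3p\cdot2^L,\qquad T=Q\cdot2^{L^2}.$$
Choose the largest $L$ with $2^{L+3}AD\le n$. Then $L=\frac15\log\rho-O(1)$. For sufficiently large $\rho_0$ and sufficiently small $\gamma$, we have
$$T\ge n\rho^{\gamma\log\rho}\qquad\text{and}\qquad 2^\ell\ge100\,nT.$$

Define sequences of *ranks* by $\sigma_1=(0)$ and $\sigma_{k+1}=(\sigma_k,k,\sigma_k)$. A *segment of class $k$* is a path whose states have the ranks in $\sigma_k$, followed by one *end state* of rank $k$. It has $2^k$ states. States of positive rank other than end states are called *gates*.

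Concatenate $A$ segments of class 1, then $A$ segments of class 2, and so on up to class $L+1$. We call the resulting path the *spine*. It has fewer than $2^{L+2}A\le n/(2D)$ states. Its first state is $s_0$, and its last state is the only goal and has no successor.

Every other state that is not a gate has the next spine state as its only successor. A gate of rank $k$ has a list of $D$ successors, with actions named by list position:

- The next spine state occupies a uniformly random position.
- Each other position holds a *decoy*, which is the first state of a uniformly random segment of class $k$.

All of these choices are independent. Finally, the states receive distinct, uniformly random $\ell$-bit names.

Gates of rank $k$ occur only in classes above $k$, so every decoy lies earlier on the spine. Each breadth-first layer therefore has exactly one state. Intuitively, a decoy of rank $k$ looks like the correct successor until the algorithm has passed all gates of lower rank behind it.

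### Progress Within One Window

> **Lemma 5.** Fix $k\in\{1,\dots,L\}$ and a deterministic query strategy with unlimited memory. Stop it after $T$ queries, or once it has queried $Q$ distinct states of rank at least $k$. With probability at least $1-3\cdot2^{-p}$ over the state space, it queries fewer than $3p$ distinct states of rank above $k$.

*Proof.* Partition the segments of class at least $k$ into *tracks*. A track consists of states with rank sequence $\sigma_k$, followed by one *exit*. The exits are exactly the states of rank at least $k$. There are three kinds of track:

- A *decoy track* is a whole segment of class $k$.
- A *leading track* has a gate of rank $k$ as its exit.
- A *true track* follows a leading track and has an exit of rank above $k$.

The only transition into a true track comes from the gate just before it.

The *content* of a track consists of the names of its states and the successor lists of all its states except the exit. These lists refer only to the track itself and to classes below $k$. Exchanging the contents of two tracks preserves the distribution of the state space.

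We describe a *view* that contains at least the information seen by the strategy. To *reveal* a track is to add its content to the view. To *identify* it is to reveal it and also add its position on the spine. Initially the view contains all classes below $k$, and the first decoy track is identified. It then grows by three rules.

1. A query on a name absent from the view is a *guess*. If the guess is a state, its track is identified before the query is processed.
2. A query on an exit identifies its track, adds its successor list to the view, and reveals the tracks of its successors.
3. These successor tracks are also identified, with one exception. At the first query of a gate of rank $k$, a track that was previously unrevealed and occurs only once in the list stays unidentified.

Repeated queries add nothing. An unidentified revealed track thus appears in exactly one position of one queried gate, and nowhere else in the view. It suffices to show that fewer than $3p$ true tracks are identified. We exclude three events.

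*Many successful guesses.* A guess succeeds with conditional probability at most $n/(2^\ell-n-T)\le1/(50T)$. The probability of $p$ successful guesses is at most $50^{-p}$. For the remaining estimates we stop the process if this happens.

*Many collisions.* A decoy position in a newly queried gate of rank $k$ is a *collision* if its track was already revealed or occurs earlier in the same list. At most $p+QD\le2QD$ decoy tracks are ever revealed. Each decoy of a newly queried gate is uniform and independent of all choices exposed before it. It is therefore a collision with conditional probability at most $2QD/A$. The probability of at least $Q$ collisions is at most
$$\binom{QD}{Q}\Bigl(\frac{2QD}{A}\Bigr)^Q\le\Bigl(\frac{2eQD^2}{A}\Bigr)^Q=(e/8)^Q\le2^{-p}.$$

*Many successful early probes.* A *probe* is a query on the exit of an unidentified revealed track. It *succeeds* if the track is true. It is *early* if the gate that revealed this track still has at least $D/2$ unidentified successor tracks.

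Suppose the true track of a queried gate is unidentified. Given the view, it is equally likely to occupy each unidentified position of that gate. To see this, take its position and another unidentified position. Exchange the two list entries, and also exchange the contents of their tracks. This operation preserves probability and is its own inverse. It leaves the view unchanged, because neither exit has been queried and neither track appears elsewhere in the view.

An early probe therefore succeeds with conditional probability at most $2/D$. There are at most $Q$ probes, so the probability of $p$ successful early probes is at most
$$\binom Qp\Bigl(\frac2D\Bigr)^p\le\Bigl(\frac{2eQ}{pD}\Bigr)^p=(e/8)^p\le2^{-p}.$$

Suppose none of the three events occurs. One decoy track is identified initially, at most $p-1$ by guesses, at most $2Q$ by queries on end states, and at most $Q$ by collisions. Among the positions of queried gates, each decoy track occupies at most one that is not a collision. So at most $p+4Q\le5Q$ of these positions hold identified decoy tracks.

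A successful probe that is not early requires a gate with more than $D/2$ such positions, and each gate has only one true track. There are thus at most $10Q/D<p$ such probes. A true track is first identified by a successful guess, a successful early probe, or another successful probe. Each case occurs fewer than $p$ times. ∎

### From Windows to Complete Searches

A starting time and an $M$-bit memory content define a deterministic query strategy. Apply Lemma 5 to every $k$, every starting time up to $T$, and every memory content. The probability that any of its conclusions fails is at most
$$3LT\,2^{M-p}=3LT\,2^{-2\ell}\le1/100.$$

Suppose that none fails. Then every interval within the first $T$ calls that queries at most $Q$ distinct states of rank at least $k$ queries fewer than $3p$ of rank above $k$.

We claim that, for $k=1,\dots,L+1$, every such interval of at most $Q\cdot2^{(k-1)L}$ calls queries at most $Q$ distinct states of rank at least $k$. This is trivial for $k=1$. To pass from $k$ to $k+1$, split the interval into at most $2^L$ intervals of the previous length. Together they query at most $3p\cdot2^L=Q$ distinct states of rank above $k$.

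In particular, the first $T$ calls query at most $Q$ states of rank $L+1$.

With probability at least $49/50$, none of these calls guesses a valid name that no earlier call has returned. In that case the known states always form a prefix of the spine. Reaching the goal then requires querying all $A>Q$ end states of class $L+1$.

The probability of reaching the goal within $T$ calls is therefore at most $1/100+1/50<1/10$. This holds for every choice of the random bits. By averaging, it holds for the randomized algorithm on some fixed state space.

### Two Successors per State

Replace each state $u$ by a path $u^1,\dots,u^{2D}$, where $u^i$ is encoded as the pair $(u,i)$. If the $i$-th successor of $u$ is $v$, add a transition from $u^{D+i}$ to $v^1$. The first states of the paths for the old initial state and the old goal become the new initial state and goal. There are at most $n$ states, each with at most two successors.

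The paths of consecutive spine states begin at depths that differ by at least $D+1$, and each path spans $2D$ depths. Every layer therefore has at most two states. One query to the original space answers any query to the new space, so the lower bound carries over. This completes the proof of Theorem 2. ∎

## 5 Conclusions

With a successor function alone, optimal search needs only polynomially many expansions once its memory slightly exceeds the size of the live set: $O((F\log N)^{1+\delta})$ words suffice for any fixed $\delta>0$. For black-box algorithms the exponent is optimal in the worst case, and a small open list gives no comparable guarantee.

These results are asymptotic, and we have not evaluated RFS experimentally. The lower bound relies on opaque state names and on the absence of a predecessor function. Two questions remain open: (1) whether $F\log^{O(1)}N$ words suffice for polynomially many expansions, and (2) whether a single algorithm can have both the memory bound of Theorem 1(a) and the expansion bound of Theorem 1(b).
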